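# The Exact Stationarity Floor of Certified Multi-Objective Descent under Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

How close to Pareto stationarity can a server get if some clients are Byzantine and no honest objective may ever increase? We determine this limit exactly. Suppose that task $s$ has Byzantine weight at most $\beta_s<1/2$ and that its honest gradients lie within $\zeta_s$ of their mean. The limit is then
$$D=\max_s\,2\zeta_s\min\Big\{1,\frac{\beta_s}{1-2\beta_s}\Big\}.$$
For $L$-smooth non-convex objectives with initial gap at most $\Delta$, we give a method that never increases an honest objective and has average squared Pareto-stationarity gap at most $D^2+2L\Delta/T$ over $T$ rounds. Its cost is polynomial for every honest majority. No deterministic method with the same safety property can guarantee less than $D^2+(2L\Delta-D^2)/(4T-3)$. Under the same assumptions, the residual in the convergence theorem for Certified Robust MGDA is at least $40D^2$, and its ratio to $D^2$ is unbounded. With stochastic reports we attain the same floor and determine the sample complexity up to a logarithm.

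## 1 Introduction

In distributed multi-objective learning, a server combines gradients from many clients in order to decrease several losses at once. The multiple-gradient descent algorithm (MGDA) moves against the shortest vector in the convex hull of the task gradients (Fliege & Svaiter, 2000; Désidéri, 2012). The length $\Psi(x)$ of this vector is the Pareto-stationarity gap. When some clients are Byzantine, the task gradients are known only approximately, and an apparent common-descent direction may harm an honest objective.

Anonymous (2027) introduced Certified Robust MGDA (CR-MGDA) for this problem. It surrounds a geometric-median estimate of each task gradient with an error ball and accepts only directions that descend for every gradient in these balls. Their main result, Theorem 4.1, gives
$$\frac1T\sum_{t=0}^{T-1}\Psi(x^t)^2\le 10r^2+\frac{16L\Delta_0}{T},\qquad r=\max_s\frac{2(1-\beta_s)\zeta_s}{1-2\beta_s},\tag{1}$$
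at its most favorable parameters. Here $\Delta_0$ is the largest initial objective gap, and $r$ is their radius for honest weight $1-\beta_s$. The residual stays positive without Byzantine clients and diverges as their weight approaches $1/2$. No lower bound accompanies it.

We propose **Anchored Certified Descent** (ACD), which replaces $10r^2$ by the smallest possible residual $D^2$. Table 1 compares the two.

*Table 1: Residuals in units of $\zeta^2$ when all tasks share $\beta$ and $\zeta$.*

| $\beta$ | $0$ | $0.1$ | $0.2$ | $1/3$ | $0.45$ | $\to1/2$ |
|---|---|---|---|---|---|---|
| Bound (1), $10r^2$ | 40 | 50.6 | 71.1 | 160 | 1210 | $\infty$ |
| Exact floor, $D^2$ | 0 | 0.0625 | 0.444 | 4 | 4 | 4 |

The paper makes four contributions.

- We prove the bound $D^2+2L\Delta_0/T$ under the assumptions of (1), with every honest objective nonincreasing (Theorem 4.1).
- We show that error balls can be too large to reach $D$ once $\beta_s>1/3$ (Proposition 3.5). We avoid them at polynomial cost by proving that the required separating directions are sums of at most four reports (Lemma 3.6).
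- We reach the same floor with finite-variance stochastic reports (Theorem 4.2). For strongly convex objectives we obtain linear convergence without a common minimizer (Theorem 4.3).
- We prove that the floor is exact, that the $1/T$ term has the right order, and that the stochastic sample complexity is optimal up to a logarithm (Theorem 5.1).

## 2 Related Work

**Multi-objective descent with uncertain gradients.** Peitz & Dellnitz (2018) give a common-descent condition under bounded gradient errors. Anonymous (2027) is the closest work, and we take the model and the goal of certification from it. Projecting one gradient onto the directions that protect other tasks appears in Lopez-Paz & Ranzato (2017), and Quinton & Rey (2024) average such projections. Constraints built from quadratic upper models go back at least to the moving-balls method of Auslender et al. (2010). Our step combines these ideas. Its new feature is a progress inequality with the optimal residual.

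**Byzantine-robust optimization.** For one objective under mean-square heterogeneity, the optimal error is known up to constants (Karimireddy et al., 2022; Allouah et al., 2023), and recent work refines the rates (Shi et al., 2025; Gaucher et al., 2026; Ruan et al., 2026). These results do not require descent at every step. Under the uniform heterogeneity bound used here, Peng et al. (2024) show that every aggregator has worst-case error at least $\zeta\min\{1,\beta/(1-2\beta)\}$. This is $D/2$, and our lower bounds rest on the same ambiguity between two honest populations. For $\beta\le1/3$ we use centered clipping (Karimireddy et al., 2021) with shrinking thresholds.

**Geometric and online tools.** Lemma 3.6 uses a perceptron argument (Novikoff, 1962), in the spirit of coresets for enclosing balls (Bădoiu & Clarkson, 2003). Our inner loop uses infeasible projections, developed for online learning by Garber (2017), Hazan et al. (2018), and Garber & Kretzu (2022).

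## 3 Anchored Certified Descent

This section states the model, constructs one certified step, and adapts it to sampled gradients. Appendix A collects the algorithm, and Appendix B contains the proofs.

### 3.1 Problem Formulation

There are $N$ clients and $S$ tasks. Client $i$ has weight $\alpha_{s,i}\ge0$ in task $s$, with $\sum_i\alpha_{s,i}=1$. Clients of weight zero do not take part in that task. For an unknown honest set $\mathcal H$, the objectives on $\mathbb R^n$ are
$$f_s=\frac1{\alpha_s^{\mathcal H}}\sum_{i\in\mathcal H}\alpha_{s,i}f_{s,i},\qquad \alpha_s^{\mathcal H}=\sum_{i\in\mathcal H}\alpha_{s,i}.$$
In round $t$, honest clients report $\nabla f_{s,i}(x^t)$ and the others report arbitrary vectors. The server then chooses $x^{t+1}$ using the whole history. We keep the three assumptions of Anonymous (2027). As for their formal certificates, the server knows $\beta_s$, $\zeta_s$, and $L$.

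**Assumption 3.1 (Honest majority).** *For each task, $\alpha_s^{\mathcal H}\ge1-\beta_s$ with $0\le\beta_s<1/2$.*

**Assumption 3.2 (Smoothness).** *The honest local objectives are differentiable. Each $f_s$ has an $L$-Lipschitz gradient and a finite gap $\Delta_s:=f_s(x^0)-\inf f_s$.*

**Assumption 3.3 (Heterogeneity).** *Each honest participant $i$ in task $s$ satisfies $\|\nabla f_{s,i}(x)-\nabla f_s(x)\|\le\zeta_s$ at all $x$.*

Let $\Psi(x)$ be the distance from the origin to $\operatorname{conv}\{\nabla f_s(x):s\in[S]\}$. Put $\Delta_0=\max_s\Delta_s$ and
$$D(\zeta,\beta)=2\zeta\min\Big\{1,\frac{\beta}{1-2\beta}\Big\},\qquad D=\max_sD(\zeta_s,\beta_s).$$

**Definition 3.4.** *A method is $\delta$-certified on a class of instances if, on each of them, with probability at least $1-\delta$ it satisfies $f_s(x^{t+1})\le f_s(x^t)$ for all $s$ and all $t<T$. It is certified if $\delta=0$.*

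At a point $x$, write $g_s=\nabla f_s(x)$ and $\phi_s(d)=2\langle g_s,d\rangle-\|d\|^2$. Smoothness gives
$$f_s(x-d/L)\le f_s(x)-\frac{\phi_s(d)}{2L}.\tag{2}$$
We will ensure that $\phi_s(d)\ge0$ for all $s$. For $d\ne0$, this also implies the first-order property $\langle g_s,d\rangle>0$ that CR-MGDA certifies.

### 3.2 ACD: Certification without Error Balls

**The limit of aggregation.** A test based on an error ball of radius $R$ can stall at a gradient of norm $2R$. Reaching $D$ in this way calls for radius $D/2$, which may be unattainable.

**Proposition 3.5 (Error balls are too large).** *For every $\beta\in(1/3,1/2)$ and $\zeta>0$, there are weighted reports for one task such that no ball of radius $D(\zeta,\beta)/2$ contains all honest gradients consistent with them.*

We therefore work with a weaker object: a map that brings any point within about $D$ of the honest gradient and never moves it farther away. The following fact makes such a map computable.

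**Lemma 3.6 (Four reports suffice).** *Let $c\ne0$, and let $U$ be a finite nonempty subset of the closed ball with center $c$ and radius $\|c\|/2$. Some nonzero sum $P$ of at most four elements of $U$, with repetition allowed, satisfies*
$$\langle u,P/\|P\|\rangle\ge\|c\|/2\qquad\text{for all }u\in U.$$

**Task-wise retraction.** Fix one task with reports $u_i$, weights $\alpha_i$, parameters $(\zeta,\beta)$, and a tolerance $\theta>0$. Call a report *$\zeta$-central* if the reports within $2\zeta$ of it carry more than half of the weight. Define $\Pi(y)$ as follows.

*If $\beta\le1/3$,* start from a $\zeta$-central report $m_0$ and $R_0=3\zeta$, and iterate
$$m_{j+1}=m_j+\sum_i\alpha_i\operatorname{clip}_{\zeta+R_j}(u_i-m_j),\qquad R_{j+1}=\beta(2R_j+\zeta).\tag{3}$$
Here $\operatorname{clip}_R$ is projection onto the ball of radius $R$ about the origin. Stop when $2R_j\le D(\zeta,\beta)+\theta$. Let $\Pi$ be projection onto the ball with center $m_j$ and radius $R_j$.

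*If $\beta>1/3$,* list the normalized nonzero sums $v$ of at most four of the vectors $u_i-y$, allowing repetition. For each, compute the weighted median
$$q(v)=\max\Big\{q:\sum_{i:\,\langle u_i-y,v\rangle\ge q}\alpha_i>\tfrac12\Big\}.$$
If some listed $v$ has $q(v)>\zeta+\theta/2$, replace $y$ by $y+(q(v)-\zeta)v$ and repeat with the new list. Otherwise return the current $y$.

**Lemma 3.7 (Retraction).** *Suppose the honest reports have weight at least $1-\beta$ and lie within $\zeta$ of their weighted mean $g$. Then the procedure terminates and, for every $y$,*
$$\|\Pi(y)-g\|\le\min\{\|y-g\|,\ D(\zeta,\beta)+\theta\}.$$

**Anchored projection.** Choose any task $a$ as the anchor. Given vectors $z=(z_1,\dots,z_S)$ and a buffer $b\ge0$, define
$$d(z,b)=\arg\min_d\ \|d-z_a\|^2\quad\text{s.t.}\quad 2\langle z_s,d\rangle\ge\|d\|^2+2b\|d\|\quad\forall s\in[S].\tag{4}$$
This is a second-order cone program (SOCP), and $d=0$ is always feasible. Like Anonymous (2027), we assume that such programs are solved exactly.

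**Lemma 3.8 (Anchored progress).** *Suppose $\|z_s-g_s\|+b\le E$ for all $s$, and $\Psi(x)>E$. Then*
$$\phi_a(d(z,b))\ge\Psi(x)^2-E^2.$$

The gap may be attained by task weights that change from round to round. The lemma nevertheless charges the whole excess $\Psi^2-E^2$ to one fixed objective, with no loss in the constant.

**Certified step.** We allow honest reports to differ from their local gradients by at most $\tau$, so full gradients correspond to $\tau=0$. Set
$$b=\tau+\theta,\qquad E=D+6\tau+2\theta,\qquad K=\lceil E^2/\theta^2\rceil.\tag{5}$$
Build $\Pi_s$ with parameters $(\zeta_s+2\tau,\beta_s)$. Let $z_s^1$ be the image under $\Pi_s$ of a $(\zeta_s+2\tau)$-central report. For $k=1,\dots,K$, compute
$$d_k=d(z^k,b),\qquad z_s^{k+1}=\Pi_s\big(z_s^k-\theta d_k/\|d_k\|\big).\tag{6}$$
Return $d=0$ as soon as some $d_k$ vanishes. Otherwise return
$$d=\frac{\sum_kd_k/\|d_k\|}{\sum_k1/\|d_k\|}.\tag{7}$$
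The loop needs no further communication. An individual $d_k$ may be unsafe, but their weighted average is safe.

**Proposition 3.9 (Certified step).** *Under Assumptions 3.1 and 3.3, if every honest report is within $\tau$ of its local gradient, then*
$$\phi_s(d)\ge0\quad\forall s\in[S],\qquad \phi_a(d)\ge\big(\Psi(x)^2-E^2\big)_+.$$
*The computation takes at most $K$ solves of (4) and $O(SK^2(N^2n+N^5))$ further arithmetic operations.*

In particular, the output $d=0$ certifies that $\Psi(x)\le E$.

**Remark 3.10.** With full gradients and all $\beta_s\le1/3$, one SOCP is enough. Take $z_s$ to be the final center in (3) and $b=(D+\theta)/2$. Then $\|z_s-g_s\|\le b$, so feasibility in (4) gives $\phi_s\ge0$, and Lemma 3.8 applies with $E=D+\theta$. If $D=0$, each $g_s$ is recovered exactly as the weighted mean or the majority report, and we use $d(g,0)$ with $E=0$.

### 3.3 Certification with Stochastic Reports

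**Assumption 3.11 (Stochastic gradients).** *Each honest participant sends one stochastic gradient per task in each round. Given the past, it has mean $\nabla f_{s,i}(x^t)$ and mean-square error at most $\sigma^2$, where $\sigma$ is known.*

As in Anonymous (2027), the noise of different clients may be dependent. For $\tau>0$ and $\delta\in(0,1)$, let
$$J=\lceil8\log(NST/\delta)\rceil,\qquad B_0=1+\lfloor36\sigma^2/\tau^2\rfloor,\qquad B=JB_0.\tag{8}$$
The server holds the iterate fixed for an epoch of $B$ rounds. For each client and task it forms $J$ equally weighted block means of $B_0$ samples each. It selects a $(\tau/3)$-central one, or any one if none is central. This is a standard median-of-means rule (Hsu & Sabato, 2016). The selected vectors serve as the reports for one certified step.

**Lemma 3.12 (Sampling error).** *Under Assumption 3.11, with probability at least $1-\delta$, every honest selected vector in the first $T$ rounds is within $\tau$ of its local gradient.*

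## 4 Convergence Analysis

ACD updates $x\leftarrow x-d/L$ with the certified step $d$. The results of this section are proved in Appendix C.

### 4.1 Non-convex Objectives

**Full-gradient reports.** Our main theorem holds for every honest majority and every choice of anchor.

**Theorem 4.1 (Convergence to the exact floor).** *Let Assumptions 3.1–3.3 hold. Run ACD with $\tau=0$ and $\theta=D/(4T)$, using Remark 3.10 if $D=0$. Then no honest objective increases in any round, and*
$$\boxed{\ \frac1T\sum_{t=0}^{T-1}\Psi(x^t)^2\le D^2+\frac{2L\Delta_a}{T}.\ }$$
*The numbers of SOCP solves and of other arithmetic operations are polynomial in $N,S,n,T$.*

Both terms improve on (1). The transient term is smaller by a factor of at least $8$. For a task with $\beta_s,\zeta_s>0$, the ratio of its radius in (1) to $D(\zeta_s,\beta_s)$ is
$$(1-\beta_s)\max\Big\{\frac1{\beta_s},\frac1{1-2\beta_s}\Big\}\ge2.$$
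Hence $10r^2\ge40D^2$, and the ratio is unbounded at both ends of the range of Byzantine weights.

**Stochastic reports.** Sampling affects the rate but leaves the floor unchanged.

**Theorem 4.2 (Stochastic convergence).** *Let Assumptions 3.1–3.3 and 3.11 hold with $\Delta_a\le\Delta$. Run ACD with $\theta=\tau>0$ and the epochs (8). With probability at least $1-\delta$, no honest objective increases and*
$$\frac1T\sum_{t=0}^{T-1}\Psi(x^t)^2\le(D+8\tau)^2+\frac{2L\Delta B}{T}.\tag{9}$$
*For $\tau=\varepsilon/16$, the right side is at most $(D+\varepsilon)^2$ once*
$$T\ge\frac{8L\Delta B}{3\varepsilon(D+\varepsilon)}=O\!\left(\frac{L\Delta J}{\varepsilon(D+\varepsilon)}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\right).\tag{10}$$

For $\sigma>0$ and $A=L\Delta J/T>0$, optimizing $\tau$ bounds (9) by
$$D^2+2A+88(A\sigma^2D^2)^{1/3}+136(A\sigma^2)^{1/2}.\tag{11}$$
Appendix C.2 also gives a version in expectation, at an extra cost of $8L\Delta/T$.

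### 4.2 Strongly Convex Objectives

We measure suboptimality by the merit function
$$\Phi(x)=\sup_y\min_s\,[f_s(x)-f_s(y)],$$
studied by Tanabe et al. (2024). For strongly convex objectives it vanishes exactly on the Pareto set.

**Theorem 4.3 (Linear convergence).** *Let Assumptions 3.1–3.3 hold, and let every $f_s$ be $\mu$-strongly convex. In each round, use the average of the full-gradient certified steps over the $S$ anchors, with any fixed $\theta>0$. This method is certified, and*
$$\Phi(x^T)\le\frac{(D+2\theta)^2}{2\mu}+\Big(1-\frac{\mu}{SL}\Big)^T\Phi(x^0).$$

Theorem 4.4 of Anonymous (2027) bounds a different, task-weighted gap. It requires a common minimizer, bounded gradients, and an accepted update in every round. Theorem 4.3 needs none of these.

## 5 Lower Bounds

Fix a task $s^\star$ attaining $D$, and let $\beta=\beta_{s^\star}$. We use any client weights for which this task's clients split into groups of weight $\beta$, $1-2\beta$, and $\beta$, with each outer group an admissible Byzantine set. One example is $N$ equally weighted clients with $\beta_s=\beta$ for all tasks and $\beta N$ an integer. Unequal $\beta_s$ can be realized by giving each task its own clients.

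Let $\mathcal P$ be the class of instances with these weights that satisfy Assumptions 3.1–3.3 and $\Delta_0\le\Delta$. We assume $2L\Delta>D^2$, since otherwise $\Psi(x^0)\le D$ already.

**Theorem 5.1 (Optimality).** *The following statements hold on $\mathcal P$, already in dimension one.*

*(a) Every $\delta$-certified method has an instance on which, with probability at least $1-\delta$, all iterates satisfy $\Psi(x^t)=D$. This remains true if the method may query reports at arbitrary additional points. It also holds if certification means only that each nonzero step is a first-order common-descent direction.*

*(b) Every deterministic certified method has an instance on which*
$$\min_{t<T}\Psi(x^t)^2\ge D^2+\frac{2L\Delta-D^2}{4T-3}.$$

*(c) Let $\varepsilon>0$ and*
$$1\le T\le\frac{2L\Delta-(D+\varepsilon)^2}{40\,\varepsilon(D+\varepsilon)}\max\Big\{1,\frac{\sigma^2}{\varepsilon^2}\Big\}.$$
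*Under Assumption 3.11, every randomized $\frac1{10}$-certified method has an instance on which, with probability at least $1/2$, $\Psi(x^t)=D+\varepsilon$ for all $t\le T$.*

Appendix D contains the proof. The construction for (a) also shows that the floor $D^2/(2\mu)$ in Theorem 4.3 is exact.

By (b), when $D^2\le L\Delta$, the transient term of Theorem 4.1 is optimal within a factor of $8$. By (c) and (10), when $(D+\varepsilon)^2\le L\Delta$, the number of samples per client and task needed for certified accuracy $D+\varepsilon$ is
$$\widetilde\Theta\!\left(\frac{L\Delta}{\varepsilon(D+\varepsilon)}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\right).$$
Parts (b) and (c) use the protocol of Section 3.1, in which reports are collected at the iterates. Part (c) uses noise shared by the clients. If client noises must be independent, its proof gives the same statement with $\sigma^2/N$ in place of $\sigma^2$.

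**Remark 5.2 (The price of certification).** Suppose all tasks share $\zeta$ and $\beta\le1/3$. If objectives are allowed to increase, the exact floor for the average of $\Psi^2$ is $D^2/4$ (Appendix D.4). In this regime, certification costs exactly a factor of two in the stationarity gap.

## 6 Conclusion

Certified multi-objective descent under Byzantine reports has stationarity floor exactly $D$, and ACD attains it for every honest majority, with full or stochastic gradients. Up to Byzantine weight $1/3$, a full-gradient step needs only clipping and one SOCP. Beyond $1/3$, the cost is polynomial but of high degree. Reducing that cost, and finding the exact dependence on $N$ under independent client noise, remain open.

## References

Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. arXiv:2309.13591, 2023.

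Anonymous. Beyond robust aggregation: Certified multi-objective descent under Byzantine attacks. Submission to ICLR, 2027.

A. Auslender, R. Shefi, and M. Teboulle. A moving balls approximation method for a class of smooth constrained minimization problems. *SIAM Journal on Optimization*, 20(6), 2010.

M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *SODA*, 2003.

J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 350:313–318, 2012.

J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51:479–494, 2000.

D. Garber. Efficient online linear optimization with approximation algorithms. arXiv:1709.03093, 2017.

D. Garber and B. Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. arXiv:2202.04721, 2022.

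R. Gaucher, A. Dieuleveut, and H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.

E. Hazan, W. Hu, Y. Li, and Z. Li. Online improper learning with an approximation oracle. arXiv:1804.07837, 2018.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17, 2016.

S. P. Karimireddy, L. He, and M. Jaggi. Learning from history for Byzantine robust optimization. In *ICML*, 2021.

S. P. Karimireddy, L. He, and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. In *ICLR*, 2022.

D. Lopez-Paz and M. Ranzato. Gradient episodic memory for continual learning. In *NeurIPS*, 2017.

A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

S. Peitz and M. Dellnitz. Gradient-based multiobjective optimization with uncertainties. In *NEO 2016*, pp. 159–182. Springer, 2018.

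J. Peng, W. Li, S. Vlaski, and Q. Ling. Mean aggregator is more robust than robust aggregators under label poisoning attacks on distributed heterogeneous data. arXiv:2404.13647, 2024.

P. Quinton and V. Rey. Jacobian descent for multi-objective optimization. arXiv:2406.16232, 2024.

B. Ruan, X. Wang, and Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.

Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.

H. Tanabe, E. H. Fukuda, and N. Yamashita. New merit functions for multiobjective optimization and their properties. *Optimization*, 2024.

## A Algorithm Overview

**Algorithm 1: ACD**

**Input:** $x^0$, horizon $T$, anchor $a$, parameters $L,\beta_s,\zeta_s$, and tolerances $\theta,\tau$. Set $b,E,K$ by (5). Repeat the following until $T$ rounds have been used.

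1. Collect reports at the current point $x$. Use one round for full gradients, or one epoch from Section 3.3 for stochastic gradients.
2. Build each $\Pi_s$ with parameters $(\zeta_s+2\tau,\beta_s)$, and apply it to a central report to obtain $z_s^1$.
3. Run (6) for $K$ iterations. Set $d=0$ if some $d_k=0$, and otherwise define $d$ by (7).
4. Replace $x$ by $x-d/L$.

## B Proofs for Section 3

We use the following observation several times. If more than half of the weight lies within $\zeta$ of a point $g$, then
$$\text{a $\zeta$-central report exists, and every such report is within $3\zeta$ of $g$.}\tag{12}$$
Indeed, any report within $\zeta$ of $g$ is central. Conversely, two sets of weight greater than $1/2$ intersect, so a central report is within $2\zeta$ of a report that is within $\zeta$ of $g$.

### B.1 Proof of Proposition 3.5

Scale so that $\zeta=1$. Since $1-\beta<2/3$, we can choose an integer $k\ge2$ and $\omega\in(0,1)$ with
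$$\Big(1-\frac1k\Big)\frac{1+\omega}{2+\omega}\ge1-\beta.$$
Let $p_1,\dots,p_k$ be the unit vertices of a centered regular simplex, so that $\sum_lp_l=0$ and $\langle p_j,p_l\rangle=-1/(k-1)$ for $j\ne l$. For small $\eta>0$, set
$$t=\frac{\eta}{k-1},\qquad h=\sqrt{1+t^2-\eta^2},\qquad c=(1+\omega)(k-1)\eta-\omega t.$$
For each $l$, place a middle report $(0,-tp_l)$ with weight proportional to $\omega$. Place two outer reports $(\pm(1+\omega)h,-cp_l)$, each with weight proportional to $1$.

Fix a sign and an index $j$. Declare honest the middle reports and the outer reports of that sign, omitting those with index $j$. Their weight is at least $1-\beta$, and their mean is $g_j^\pm=(\pm h,\eta p_j)$. The squared distance from this mean to an honest middle report is
$$h^2+\eta^2+t^2-\frac{2\eta t}{k-1}=1.$$
The distance to an honest outer report tends to $\omega<1$ as $\eta\to0$. Thus all $2k$ means are consistent with the reports when $\eta$ is small.

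These means average to zero and have squared norm $1+t^2$. Their average squared distance from any point therefore exceeds $1$, so no unit ball contains them. $\square$

To see the consequence for certification, let $m$ be the output of a translation-equivariant aggregator on these reports. Choose a consistent $g$ with $\|g-m\|>\zeta$, and translate the reports so that $2m-g$ becomes the origin. Every valid error ball about the aggregate then contains the origin, although the honest gradient has norm $2\|g-m\|>D(\zeta,\beta)$.

### B.2 Proof of Lemma 3.6

Scale so that $c=2w$ with $\|w\|=1$. For $u\in U$, put $h(u)=\|u\|^2-1$. The condition $\|u-2w\|\le1$ gives
$$h(u)\ge0,\qquad \langle u,w\rangle\ge1+h(u)/4.\tag{13}$$
In particular, no nonempty sum of elements of $U$ vanishes.

Suppose the claim fails. Let $u_1$ minimize $h$ over $U$, and write $P_j=u_1+\dots+u_j$. For $j=1,\dots,4$, we can then choose $u_{j+1}\in U$ with $\langle u_{j+1},P_j\rangle<\|P_j\|$. Write $h_j=h(u_j)$. By (13),
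$$\|P_j\|\ge\langle P_j,w\rangle\ge j+\frac14\sum_{i\le j}h_i\ge j.\tag{14}$$
The choice of $u_{j+1}$ gives $\|P_{j+1}\|^2<(\|P_j\|+1)^2+h_{j+1}$. Using $\sqrt{y^2+h}\le y+h/(2y)$ and (14), we obtain
$$\|P_{j+1}\|<\|P_j\|+1+\frac{h_{j+1}}{2(j+1)}.$$
Also $\|P_1\|\le1+h_1/2$, so $\|P_5\|<5+\sum_{i=1}^5h_i/(2i)$. Comparing with (14) and using $h_i\ge h_1\ge0$ yields
$$0<\frac{h_1}4-\frac{h_3}{12}-\frac{h_4}8-\frac{3h_5}{20}\le\Big(\frac{30}{120}-\frac{43}{120}\Big)h_1\le0,$$
a contradiction. $\square$

### B.3 Proof of Lemma 3.7

Write $D'=D(\zeta,\beta)$, and let $\alpha^{\mathcal H}$ be the honest weight.

**The case $\beta\le1/3$.** We show by induction that $\|m_j-g\|\le R_j$. For $j=0$ this is (12). If it holds for $j$, then no honest report is clipped in (3), and
$$m_{j+1}-g=(1-\alpha^{\mathcal H})(m_j-g)+\sum_{i\notin\mathcal H}\alpha_i\operatorname{clip}_{\zeta+R_j}(u_i-m_j).$$
The norm of this vector is at most $\beta(2R_j+\zeta)=R_{j+1}$.

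The recursion for $R_j$ has fixed point $\beta\zeta/(1-2\beta)=D'/2$ and contraction factor $2\beta\le2/3$. Since $R_1=7\beta\zeta\le7D'/2$, it stops after $O(1+\log(1+D'/\theta))$ iterations. The final ball contains $g$ and has diameter at most $D'+\theta$. Projection onto it therefore satisfies both inequalities.

**The case $\beta>1/3$.** Here $D'=2\zeta$. The reports with $\langle u_i-y,v\rangle\ge q(v)$ have weight above $1/2$, so one of them is honest. Hence $\langle g-y,v\rangle\ge q(v)-\zeta$. A move of length $\xi=q(v)-\zeta>\theta/2$ consequently satisfies
$$\|y+\xi v-g\|^2\le\|y-g\|^2-\xi^2.$$
Thus the distance to $g$ never increases. Starting from $y$, there are at most $4\|y-g\|^2/\theta^2$ moves.

Suppose the current point has $M:=\|g-y\|>2\zeta+\theta$. The honest vectors $u_i-y$ lie within $\zeta\le M/2$ of $g-y$. By Lemma 3.6, some listed $v$ has $\langle u_i-y,v\rangle\ge M/2$ for every honest $i$. Then $q(v)\ge M/2>\zeta+\theta/2$, and the procedure continues. Its output is therefore within $2\zeta+\theta$ of $g$. $\square$

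### B.4 Proof of Lemma 3.8

Write $\Psi=\Psi(x)$, $\varepsilon=\Psi-E>0$, and $d=d(z,b)$. Let $w$ be the unit vector along the minimum-norm point of $\operatorname{conv}\{g_s\}$. Optimality of that point gives $\langle g_s,w\rangle\ge\Psi$ for all $s$. Hence $\langle z_s,w\rangle-b\ge\varepsilon$, and $\varepsilon w$ is strictly feasible in (4).

The Karush–Kuhn–Tucker conditions therefore provide multipliers $\nu_s\ge0$ and subgradients $v_s$ of the norm at $d$. These satisfy $\|v_s\|\le1$ and $\langle v_s,d\rangle=\|d\|$. With $\tilde z_s=z_s-bv_s$ and $\Lambda=1+\sum_s\nu_s$, stationarity and complementary slackness read
$$\Lambda d=z_a+\sum_s\nu_s\tilde z_s,\qquad \nu_s\big(2\langle\tilde z_s,d\rangle-\|d\|^2\big)=0.\tag{15}$$
Taking the inner product of the first identity with $2d$ and using the second gives $2\langle z_a,d\rangle=(\Lambda+1)\|d\|^2$. For $e=g_a-z_a$, it follows that
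$$\phi_a(d)=2\langle e,d\rangle+\Lambda\|d\|^2=\frac{\|e+\Lambda d\|^2-\|e\|^2}{\Lambda}.\tag{16}$$

We have $\|e\|\le E$ and $\|\tilde z_s-g_s\|\le E$. The latter implies $\langle\tilde z_s,w\rangle\ge\varepsilon$. By (15),
$$\|e+\Lambda d\|\ge\Big\langle g_a+\sum_s\nu_s\tilde z_s,\,w\Big\rangle\ge\Psi+(\Lambda-1)\varepsilon=E+\Lambda\varepsilon.$$
Substituting into (16) and using $\Lambda\ge1$ gives
$$\phi_a(d)\ge2E\varepsilon+\Lambda\varepsilon^2\ge\Psi^2-E^2.\qquad\square$$

### B.5 Proof of Proposition 3.9

Let $\bar g_s$ be the weighted mean of the honest reports. Then $\|\bar g_s-g_s\|\le\tau$, and every honest report is within $\zeta_s+2\tau$ of $\bar g_s$. Since $D(\zeta_s+2\tau,\beta_s)\le D+4\tau$, Lemma 3.7 gives, for all $k$,
$$\|z_s^k-\bar g_s\|\le D+4\tau+\theta,\qquad \|z_s^k-g_s\|+b\le E.\tag{17}$$
If some $d_k=0$, Lemma 3.8 forces $\Psi(x)\le E$, and both claimed inequalities hold for $d=0$. Assume otherwise, and put $v_k=d_k/\|d_k\|$.

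**Safety.** Because $\Pi_s$ does not increase the distance to $\bar g_s$,
$$\|z_s^{k+1}-\bar g_s\|^2\le\|z_s^k-\bar g_s\|^2-2\theta\langle z_s^k-\bar g_s,v_k\rangle+\theta^2.$$
Sum over $k$ and use $\|z_s^1-\bar g_s\|^2\le E^2\le K\theta^2$. This gives $\sum_k\langle z_s^k-\bar g_s,v_k\rangle\le K\theta$, and hence
$$\sum_k\langle z_s^k-g_s,v_k\rangle\le K(\theta+\tau)=Kb.$$
Feasibility in (4) now yields
$$\sum_k\frac{\phi_s(d_k)}{\|d_k\|}\ge\sum_k\big(2b-2\langle z_s^k-g_s,v_k\rangle\big)\ge0.$$
The vector (7) is a convex combination of the $d_k$ with weights proportional to $1/\|d_k\|$. Concavity of $\phi_s$ gives $\phi_s(d)\ge0$.

**Progress.** If $\Psi(x)>E$, then (17) and Lemma 3.8 give $\phi_a(d_k)\ge\Psi(x)^2-E^2$ for every $k$. Concavity transfers this bound to $d$. If $\Psi(x)\le E$, the required bound is $\phi_a(d)\ge0$, which was just shown.

**Cost.** If $\beta_s>1/3$, then $\zeta_s+2\tau\le E/2$. By (12) and (17), every input to $\Pi_s$ is within $3E/2$ of $\bar g_s$, so each call makes at most $9K$ moves. One search for a move needs a Gram matrix and $O(N^4)$ weighted medians, at cost $O(N^2n+N^5)$. There are $O(SK)$ calls. Tasks with $\beta_s\le1/3$ cost no more, by Appendix B.3. $\square$

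### B.6 Proof of Lemma 3.12

Fix an epoch, a task, and an honest client. Its sampling errors are martingale differences. Given the history before a block, the block mean therefore has mean-square error at most $\sigma^2/B_0\le\tau^2/36$. By Markov's inequality, its error exceeds $\tau/3$ with conditional probability at most $1/4$.

By the Azuma–Hoeffding inequality, at least $J/2$ blocks have such an error with probability at most $e^{-J/8}\le\delta/(NST)$. Outside this event, (12) bounds the error of the selected vector by $\tau$. A union bound over clients, tasks, and at most $T$ epochs finishes the proof. $\square$

## C Proofs for Section 4

Applying (2) with $d=g_a$ shows that, at every $x$,
$$\Psi(x)^2\le\|\nabla f_a(x)\|^2\le2L\big(f_a(x)-\inf f_a\big).\tag{18}$$

### C.1 Proof of Theorem 4.1

Here $E=D(1+1/(2T))$. Inequality (2) and Proposition 3.9, or Remark 3.10 if $D=0$, show that all objectives are nonincreasing and that
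$$\Psi(x^t)^2\le E^2+2L\big(f_a(x^t)-f_a(x^{t+1})\big).\tag{19}$$
Sum (19) over $t\le T-2$ and add (18) at $x^{T-1}$ to obtain
$$\sum_{t=0}^{T-1}\Psi(x^t)^2\le(T-1)E^2+2L\Delta_a.$$
Since $(1-1/T)(1+1/(2T))^2\le e^{-1/T}e^{1/T}=1$, we have $(T-1)E^2\le TD^2$. Dividing by $T$ proves the bound. For $D>0$ we have $K=(4T+2)^2$, which gives the claim about cost. $\square$

### C.2 Proof of Theorem 4.2

Work on the event of Lemma 3.12. Proposition 3.9 applies at the end of each complete epoch with $E=D+8\tau$. Thus no objective increases, and (19) holds between consecutive epochs. Each epoch's point appears at most $B$ times in the average. Summing over epochs, and using (18) for a final incomplete epoch, proves (9).

For $\tau=\varepsilon/16$ we have $(D+\varepsilon)^2-E^2\ge\frac34\varepsilon(D+\varepsilon)$, which proves (10).

For (11), the right side of (9) is at most
$$D^2+16D\tau+64\tau^2+2A+72A\sigma^2/\tau^2.$$
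Substitute $\tau=\min\{(A\sigma^2/D)^{1/3},(A\sigma^2)^{1/4}\}$, reading the first entry as $+\infty$ if $D=0$. $\square$

**Bound in expectation.** Let $T\ge2$ and $\delta=T^{-3}$. Have the server skip an update if its computation fails, exceeds the iteration bounds of Appendix B.5, or returns $\|d\|>2\sqrt{2L\Delta}$. None of these occurs on the event of Lemma 3.12, because $\phi_a(d)\ge0$ and (18) give $\|d\|\le2\|g_a\|\le2\sqrt{2L\Delta}$.

On every outcome, smoothness then gives $\Psi(x^t)\le(2t+1)\sqrt{2L\Delta}$. The failure event contributes at most $8T^2L\Delta\,\delta=8L\Delta/T$ to the expected average. Hence (9) and (11) hold in expectation after adding this term.

### C.3 Proof of Theorem 4.3

Let $\lambda$ be convex weights attaining $\Psi(x)$. The function $f_\lambda=\sum_s\lambda_sf_s$ is $\mu$-strongly convex, so
$$\Phi(x)\le f_\lambda(x)-\inf f_\lambda\le\Psi(x)^2/(2\mu).$$
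Let $E=D+2\theta$. By Proposition 3.9 and concavity, the averaged step satisfies $\phi_s(d)\ge(\Psi(x)^2-E^2)_+/S$ for every $s$. By (2), every objective decreases by at least this amount divided by $2L$, and therefore so does $\Phi$. It follows that
$$\Phi(x^{t+1})-\frac{E^2}{2\mu}\le\Big(1-\frac\mu{SL}\Big)\Big(\Phi(x^t)-\frac{E^2}{2\mu}\Big).$$
Iterating proves the claim. $\square$

## D Proofs for Section 5

**Two readings of the same reports.** Let $x^0=0$, $\rho=D/2$, and $\chi=(1-\beta)\rho/\beta$, with $\chi=0$ if $D=0$. Given a differentiable function $k$ on $\mathbb R$, let the three groups of task $s^\star$ report the derivatives of
$$k(x)-\chi x,\qquad k(x),\qquad k(x)+\chi x.$$
If the third group is Byzantine, the honest objective is $k(x)-\rho x$. If the first group is Byzantine, it is $k(x)+\rho x$.

In either case, each honest gradient differs from the honest mean by $\rho$ or by $\chi-\rho$. Both are at most $\zeta_{s^\star}$, by the definition of $D$. In every other task, all clients report the derivative of a function $f$ specified below, which is the same in all instances being compared.

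### D.1 Proof of Theorem 5.1(a)

Take $k(x)=\frac L2x^2-\rho x$ and $f(x)=\frac L2x^2-Dx$. In the first reading, all objectives equal $f$, whose initial gap is $D^2/(2L)\le\Delta$. In the second, task $s^\star$ has objective $\frac L2x^2$. The two instances give identical reports at every point.

In the second instance, every move from $0$ increases an objective, and no common-descent direction exists at $0$. Under either notion of certification, the method must remain at $0$ with probability at least $1-\delta$. It does the same in the first instance, where $\Psi(0)=D$. $\square$

Replacing the curvature $L$ by $\mu$ gives $\mu$-strongly convex instances with $\Phi(0)=D^2/(2\mu)$.

### D.2 Proof of Theorem 5.1(b)

We first define a family used in both (b) and (c). For $\varepsilon>0$ with $G:=D+\varepsilon\le\sqrt{2L\Delta}$, set
$$\ell=\frac{2\varepsilon}L,\qquad X=\frac{2L\Delta-G^2}{2LG},$$
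$$f(x)=-Gx+\frac L2(x-X)_+^2,\qquad h_c(x)=-\varepsilon x+\frac L2(x-c)_+^2\quad(-\ell\le c\le X).$$
These functions are $L$-smooth. The initial gap of $f$ is $GX+G^2/(2L)=\Delta$, and that of $h_c$ is at most $\varepsilon c_++\varepsilon^2/(2L)\le\Delta$.

Instance $\mathsf A$ is the first reading of $k=f+\rho x$. All its objectives equal $f$, so $\Psi(x)=G$ for $x\le X$. Instance $\mathsf B_c$ is the second reading of $k=h_c-\rho x$, so its objective for task $s^\star$ is $h_c$. At any $x\le X$, the reports for the other tasks agree in the two instances, and each report for task $s^\star$ differs by
$$L(x-c)_+.\tag{20}$$

Now choose $\varepsilon$ so that $G^2-D^2=(2L\Delta-D^2)/(4T-3)$. Since $G\varepsilon\le G^2-D^2$,
$$4(T-1)G\varepsilon\le4(T-1)(G^2-D^2)=2L\Delta-G^2.$$
Equivalently, $(T-1)\ell\le X$.

Run the method on $\mathsf A$, and suppose that $0=x^0\le\dots\le x^t\le t\ell$ for some $t\le T-2$. By (20), the history is identical on $\mathsf B_c$ with $c=x^t$. Certification on that instance requires $h_c(x^{t+1})\le h_c(c)$, which means $0\le x^{t+1}-x^t\le\ell$. By induction, $x^t\le X$ for all $t<T$, and hence $\Psi(x^t)=G$. $\square$

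### D.3 Proof of Theorem 5.1(c)

Use the same family with the given $\varepsilon$. The hypothesis implies $X>0$ and can be written as
$$T\le\frac{X}{10\ell}\max\{1,\sigma^2/\varepsilon^2\}.\tag{21}$$
If $\sigma\le\varepsilon$, use noiseless reports. Otherwise, in each round add one fresh $\mathcal N(0,\sigma^2)$ variable to all reports for task $s^\star$.

For a level $y\in[0,X]$, stop the run as soon as it chooses an iterate above $y$, or when it reaches $x^T$. Let $V_y$ be the event that the run crosses $y$ and that this first crossing step increases $h_{y-\ell}$. The event is determined by the stopped run. On $\mathsf B_{y-\ell}$, it has probability at most $1/10$.

**The stopped runs are close on average.** Let $\mathrm{TV}_y$ be the total variation distance between the laws of the stopped run on $\mathsf A$ and on $\mathsf B_{y-\ell}$. By (20), its reports differ only at points of $(y-\ell,y]$.

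In the noiseless case, coupling the method's randomness gives
$$\mathrm{TV}_y\le\sum_{t<T}\Pr\nolimits_{\mathsf A}\big(x^t\in(y-\ell,y]\big).$$
The average over $y\in[0,X]$ is at most $T\ell/X\le1/10$.

In the Gaussian case, the chain rule bounds the relative entropy of the two laws by
$$\mathrm{KL}_y\le\sum_{t<T}\mathbb E_{\mathsf A}\Big[\mathbf 1\{x^t\le y\}\frac{L^2(x^t-y+\ell)_+^2}{2\sigma^2}\Big].$$
Integrating over $y$ and using (21),
$$\frac1X\int_0^X\mathrm{KL}_y\,dy\le\frac{TL^2\ell^3}{6X\sigma^2}=\frac{2T\ell\varepsilon^2}{3X\sigma^2}\le\frac1{15}.$$
By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}_y$ is at most $\sqrt{1/30}<1/5$. In both cases,
$$\frac1X\int_0^X\Pr\nolimits_{\mathsf A}(V_y)\,dy\le\frac1{10}+\frac15=\frac3{10}.\tag{22}$$

**Every forward step is unsafe for most of the levels it crosses.** Consider a step from $x$ to $x'=x+\xi$ with $\xi>0$, and a level $y\in[x,x+3\xi/4)$. Put $c=y-\ell$. If $x\ge c$, then
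$$h_c(x')-h_c(x)=\xi\Big[\frac L2(x'+x-2c)-\varepsilon\Big]>\xi\Big[\frac{L\ell}2-\varepsilon\Big]=0.$$
If $x<c$, then
$$h_c(x')-h_c(x)=\frac L2(x'-y+\ell)^2-\varepsilon\xi\ge2L\ell(x'-y)-\varepsilon\xi>0,$$
because $2L\ell=4\varepsilon$ and $x'-y>\xi/4$.

**Conclusion.** Let $C$ be the event that the run on $\mathsf A$ never increases $f$ and has an iterate above $X$ by time $T$. The function $f$ is strictly decreasing on $(-\infty,X]$. On $C$, the iterates are therefore nondecreasing up to the first one above $X$, and the intervals they traverse partition $[0,X]$.

By the preceding paragraph, $V_y$ occurs on the first three quarters of each step's interval. Truncating the last interval at $X$ can only increase this fraction. Thus, on $C$, the event $V_y$ occurs for a set of levels of measure at least $3X/4$. Fubini's theorem and (22) give $\Pr_{\mathsf A}(C)\le2/5$.

The run increases $f$ with probability at most $1/10$. Hence, with probability at least $1/2$, all iterates stay at or below $X$, where $\Psi=G$. $\square$

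With independent Gaussian noise at each client, the relative entropy grows by a factor of at most $N$. This gives the variant stated in Section 5.

### D.4 Proof of Remark 5.2

For the upper bound, take the step $x\leftarrow x-m/L$, where $m$ is the final center in (3) for task $a$. Then
$$\phi_a(m)=\|g_a\|^2-\|m-g_a\|^2\ge\Psi(x)^2-(D+\theta)^2/4.$$
Summing (2) bounds the average of $\Psi^2$ by $(D+\theta)^2/4+2L\Delta_a/T$, for any $\theta>0$.

For the lower bound, give all tasks the same three groups and the reports of task $s^\star$ from Appendix D.1. The two indistinguishable readings have gaps $|Lx-D|$ and $|Lx|$. Their squares sum to at least $D^2/2$ at every $x$. On one of the two instances, the expected average of $\Psi^2$ is therefore at least $D^2/4$. $\square$
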